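# The Optimal Delay–Energy Trade-off of Federated Learning with Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), every user holds its own loss function, and each exchange with the base station (BS) takes a random time. A BS that waits for all $N$ users pays the largest of $N$ delays in every round. A BS that does not wait leaves users occupied and risks a biased model. In this paper, we determine the delay and energy needed to minimize a smooth, strongly convex global loss when job durations are independent and identically distributed and jobs cannot be aborted. We express the optimal trade-off in closed form through the quantiles of the delay law. For ill-conditioned losses and light-tailed laws, it is tight up to a constant in energy and a factor $O(\log^4N)$ in delay, against randomized algorithms with any number of local updates. For shifted exponential delays with shift $a$ and rate $\mu$, the delay per accelerated step falls from $a+\Theta(\log N)/\mu$ to $O(a+\log^4N/(\mu\sqrt N))$, with order-optimal energy. For gamma delays of shape greater than one, minimum delay and minimum energy are incompatible.

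## I. Introduction

The running time of FL [1] is often set by its slowest participants. Yan, Li, Zhang and He [2] model the duration of local training by a shifted exponential variable. Their expression for the expected wait per local update equals $a+H_N/\mu$, where $H_N=\sum_{i\le N}1/i$. They then replace the loss by a bound that depends only on the update schedule. The Karush–Kuhn–Tucker (KKT) conditions give the schedule under a delay budget and an energy budget, which removes the online subproblems of [3]. Their analysis takes the wait for all users as given. We ask whether that wait is necessary, and what the two budgets allow without it.

Earlier work on stragglers falls into two groups: 1) methods for shared or replicated data, and 2) methods for data that stay with their owners.

In the first group, coding removes the logarithmic wait by storing data redundantly [4], [5]. Using only the early replies was studied in [6]–[8]. Synchronous stochastic gradient descent was recently shown to be nearly optimal for random computation times in several regimes, including that of dominant gradient noise [9]. These results rely on one worker being able to stand in for another.

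In the second group, optimal time complexities with stochastic gradients are known for fixed speeds [10] and for a given realization of time-varying speeds [11]. Slow users remain an obstacle even when the losses are similar [12]. The delay-tolerant method of [13] converges linearly, without acceleration. For smooth losses with condition number $\kappa$, the optimal numbers of rounds and of gradient evaluations are of order $\sqrt\kappa$ [14] and $N+\sqrt{N\kappa}$ [15], [16] per constant-factor reduction of the error. Katyusha [17] attains both with random cohorts of $\sqrt N$ users, but waiting for such a cohort still costs $a+\Theta(\log N)/\mu$.

To our knowledge, the optimal delay is not known when the losses are heterogeneous and fixed before the delays are drawn, and neither is its trade-off with energy. A rough count shows why keeping the early replies is not enough. Let $a=0$. Obtaining $\sqrt N$ fresh replies within time $u$ takes about $\sqrt N/(\mu u)$ new jobs, while the population finishes only about $N\mu u$ jobs in that time. This forces $\mu u\gtrsim N^{-1/4}$. We show that the correct exponent is $-1/2$.

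We follow the design principle of [2], though we do not use its convergence bound. We derive a bound in terms of the schedule alone and optimize the schedule offline. The contributions are the following.

- We give a polling rule that makes the timely replies exactly independent, although late users stay busy. On top of it, we construct an accelerated method that mixes frequent small aggregations with rare large ones.
- We obtain the aggregation sizes in closed form and prove a converse for randomized algorithms with adaptive scheduling. Together, these identify the delay–energy frontier up to logarithmic factors for light-tailed laws.
- For shifted exponential delays with $\kappa\ge N$, one algorithm is optimal in both resources up to constants whenever $a\mu\ge\log^4N/\sqrt N$. For $a=0$, it is faster than waiting for all users by a factor $\Omega(\sqrt N/\log^3N)$.

The method combines three known devices: momentum towards a snapshot [17], [18], nested variance reduction [19], and proximal centers on several time scales [20]. The converse uses Nesterov's chain [21], split between users as in [14], repeated as in [15], and hidden by random rotation as in [16], [22].

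Section II describes the model, Section III proves the convergence bound, and Section IV derives the trade-off. Section V treats specific delay laws, and Section VI concludes.

## II. System Model and Problem Formulation

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N$ | Number of users, $N\ge4$ |
| $\beta,\lambda,\kappa$ | Smoothness, regularization, and $\kappa=\beta/\lambda\ge1$ |
| $D,Q,m$ | Job duration, its quantile function, and its median |
| $Z$ | Expected maximum of $N$ independent durations |
| $t_{tot},E_{tot}$ | Delay and energy budgets |
| $M=2^J$ | Number of steps in an epoch |
| $u_\ell,b_\ell$ | Deadline and expected number of replies at level $\ell$ |

### A. Global and Local Updates

The global loss on $\mathbb R^d$ is
$$F(\mathbf w)=f(\mathbf w)+\frac\lambda2\|\mathbf w\|^2,\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

*Assumption 1:* Each $f_i$ is convex and $\beta$-smooth, and the minimizer $\mathbf w^*$ of $F$ satisfies $\|\mathbf w^*\|\le1$.

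No similarity between the $f_i$ is assumed. Users compute only within *jobs*. In a job, an idle user $i$ receives a message from the BS, evaluates $f_i$ and $\nabla f_i$ at adaptively chosen points, and uploads an arbitrary message. The BS uses the uploads received so far, and its own randomness, to decide when to start jobs and when to output a model $\hat{\mathbf w}$.

We impose one technical restriction. The numbers of jobs and evaluations, and the norms of the queries and the output, are at most some $C_0$. This constant may depend on every parameter except the dimension and the instance.

### B. Delay Model

Each job, including its communication, lasts an independent copy of a random variable $D>0$ with known law and finite mean. A job cannot be aborted, and its duration is unknown until it ends. Computation at the BS takes no time. Write
$$Q(q)=\inf\{t:\mathbb P(D\le t)\ge q\},\qquad m=Q(1/2),\qquad Z=\mathbb E\max_{i\le N}D_i.$$

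Our method runs in *epochs*. An epoch opens with a *full poll*, in which the BS starts all users and waits for all of them. It continues with a fixed sequence of *timed polls*. Poll $r$ has a deadline $u_r$, a success probability $\varphi_r=\mathbb P(D\le u_r)>0$, and a rate $p_r>0$, where $\sum_rp_r\le1$.

Every user enters the first timed poll *active*, with a score $s=1$. Poll $r$ proceeds as follows.

1. Each active user is started independently with probability $p_r/s$, and the BS waits for time $u_r$.
2. A user that finishes in time *responds*, and its score is reset to $1$.
3. A user that misses the deadline is inactive for the rest of the epoch, and its result is discarded.
4. Every user that did not respond, whether started or not, updates its score by
$$s\leftarrow\frac{s-p_r}{1-p_r\varphi_r}. \tag{2}$$

After the last poll, the epoch ends as soon as all users are idle.

*Theorem 1:* The rule is well defined. The response indicators of all users in all timed polls are mutually independent, and those of poll $r$ have mean $p_r\varphi_r$. In expectation, an epoch starts at most $2N$ jobs and lasts at most $3Z+\sum_ru_r$.

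*Proof:* Given in Appendix A. ∎

### C. Energy Model

Every started job costs one unit of energy, whether or not its result is used.

In [2], local training with $\tau$ updates lasts $\tau D$ and uses energy proportional to $\tau$. Our results transfer to that accounting within a factor of two. The algorithm uses at most two gradients per job, and the converse only needs a job to last at least $D$ and cost at least one unit.

### D. Problem Formulation

We study
$$\inf_{\text{algorithms}}\ \sup_{d,\,f_1,\dots,f_N}\ \mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2 \tag{3}$$
subject to
$$\mathbb E[\text{running time}]\le t_{tot}, \tag{3a}$$
$$\mathbb E[\text{number of jobs started}]\le E_{tot}. \tag{3b}$$
The supremum and the constraints range over all instances satisfying Assumption 1. The instance cannot depend on the realized delays. An algorithm *reaches accuracy* $\varepsilon\in(0,1)$ if its worst-case error is at most $\varepsilon$.

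## III. Convergence Analysis

Fix $J\ge0$, $M=2^J$, and weights $\rho_0\ge\dots\ge\rho_J>0$ with sum one. Set
$$\theta=\frac1{2\sqrt\kappa},\qquad b_\ell=\frac8{\rho_{\ell+1}^2}\quad(0\le\ell<J),\qquad k(\ell)=2^\ell\lfloor k/2^\ell\rfloor.$$
Start from $\mathbf w_0=\mathbf z_0=0$. Step $k\ge0$ first mixes one past iterate from each time scale:
$$\bar{\mathbf w}_k=\sum_{\ell=0}^J\rho_\ell\mathbf w_{k(\ell)},\qquad \bar{\mathbf z}_k=\sum_{\ell=0}^J\rho_\ell\mathbf z_{k(\ell)},\qquad \mathbf y_k=(1-\theta)\bar{\mathbf w}_k+\theta\bar{\mathbf z}_k. \tag{4}$$

The reference points of step $k$ are $\mathbf r_0=\mathbf y_k$ and $\mathbf r_\ell=\mathbf w_{k(\ell)}$ for $1\le\ell\le J$. When $M$ divides $k$, a full poll computes $\nabla f(\mathbf r_J)$. For each $\ell<J$ such that $2^\ell$ divides $k$, a timed poll with response probability $b_\ell/N$ computes
$$\Delta_\ell=\frac1{b_\ell}\sum_{i\text{ responds}}\big(\nabla f_i(\mathbf r_\ell)-\nabla f_i(\mathbf r_{\ell+1})\big). \tag{5}$$
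Between polls these quantities are reused, since their reference points do not change. The BS then sets
$$\begin{aligned}
\mathbf g_k&=\nabla f(\mathbf r_J)+\sum_{\ell<J}\Delta_\ell,\\
\mathbf z_{k+1}&=(1-\theta)\bar{\mathbf z}_k-\frac\theta\lambda\mathbf g_k,\\
\mathbf w_{k+1}&=(1-\theta)\bar{\mathbf w}_k+\theta\mathbf z_{k+1}.
\end{aligned} \tag{6}$$

In this section the response indicators are taken to be independent. Section IV checks that the polls fit within the rule of Theorem 1.

At step $k$, define
$$\mathbf e_\ell=\Delta_\ell-\nabla f(\mathbf r_\ell)+\nabla f(\mathbf r_{\ell+1}),$$
$$B_\ell=f(\mathbf w_{k(\ell)})-f(\mathbf y_k)-\langle\nabla f(\mathbf y_k),\mathbf w_{k(\ell)}-\mathbf y_k\rangle\ge0.$$
By telescoping, $\mathbf g_k=\nabla f(\mathbf y_k)+\sum_{\ell<J}\mathbf e_\ell$. Because errors are reused, $\mathbf g_k$ is biased given the past. The next lemma supplies what we need in place of unbiasedness.

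*Lemma 1:* At every step and for every $\ell<J$,
$$\mathbb E\langle\mathbf e_\ell,\mathbf z_{k(\ell)}-\mathbf w^*\rangle=0,\qquad \mathbb E\|\mathbf e_\ell\|^2\le\frac{4\beta}{b_\ell}\,\mathbb E(B_\ell+B_{\ell+1}). \tag{7}$$

*Proof:* Given in Appendix B. ∎

*Theorem 2:* If $\sum_{\ell=0}^J2^\ell\rho_\ell\le2$, then for all $K$,
$$\mathbb E\|\mathbf w_K-\mathbf w^*\|^2\le3\kappa\exp\left(-\frac K{\max\{M,8\sqrt\kappa\}}\right). \tag{8}$$

*Proof:* Given in Appendix C. ∎

For $M\le8\sqrt\kappa$, the accelerated rate thus survives whenever the mean age of the iterates in (4) is bounded. This allows $\rho_\ell\approx2^{-\ell}$ and $b_\ell\approx4^\ell$, up to powers of $J$. Frequent polls therefore need few replies and can have short deadlines.

## IV. Optimal Trade-off between the Delay and the Energy

### A. Proposed Solution

Give level $\ell$ a deadline $u_\ell$, with $u_0\le\dots\le u_{J-1}$ and $\varphi_\ell=\mathbb P(D\le u_\ell)>0$. Its rate must then be $p_\ell=b_\ell/(N\varphi_\ell)$, and it is polled $M2^{-\ell}$ times per epoch.

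Write $\rho_{\ell+1}=2^{-\ell-1}v_\ell$. The age condition of Theorem 2 holds if $\sum_\ell v_\ell=1$. Minimizing the sum of the rates in an epoch becomes the convex program
$$\min_{v_\ell>0}\ \frac{32M}N\sum_{\ell<J}\frac{2^\ell}{\varphi_\ell v_\ell^2}\qquad\text{s.t.}\quad\sum_{\ell<J}v_\ell=1. \tag{9}$$

*Theorem 3:* The solution of (9) is
$$v_\ell=\frac1A\Big(\frac{2^\ell}{\varphi_\ell}\Big)^{1/3},\qquad A=\sum_{\ell<J}\Big(\frac{2^\ell}{\varphi_\ell}\Big)^{1/3}. \tag{10}$$
For $J=0$, put $A=0$. If $32MA^3\le N$ and $M\le\sqrt\kappa$, then Algorithm 1 reaches accuracy $\varepsilon$ in $K\le9\sqrt\kappa\ln(3\kappa/\varepsilon)$ steps, within the budgets
$$E_{tot}=\frac{2NK}M,\qquad t_{tot}=K\Big(\frac{3Z}M+\sum_{\ell<J}2^{-\ell}u_\ell\Big). \tag{11}$$

*Proof:* Given in Appendix D. ∎

**Algorithm 1: Accelerated FL with multi-scale deadlines**

1. Input $J$, the deadlines $u_\ell$, and $\varepsilon$.
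2. Compute $v_\ell$ by (10). Set $\rho_{\ell+1}=2^{-\ell-1}v_\ell$, $\rho_0=1-\sum_{\ell\ge1}\rho_\ell$, and $p_\ell=b_\ell/(N\varphi_\ell)$.
3. Let $K$ be the least multiple of $M$ that is at least $8\sqrt\kappa\ln(3\kappa/\varepsilon)$.
4. For $k=0,\dots,K-1$:
   - Compute (4).
   - If $M$ divides $k$, wait until all users are idle and open an epoch with a full poll at $\mathbf r_J$.
   - For each $\ell<J$ with $2^\ell$ dividing $k$, refresh (5) by a timed poll with deadline $u_\ell$ and rate $p_\ell$.
   - Apply (6).
5. Output $\mathbf w_K$.

### B. Converse and the Optimal Frontier

Every algorithm obeys the following family of inequalities.

*Lemma 2:* Suppose an algorithm reaches accuracy $\varepsilon$ under (3a) and (3b). For every integer $1\le n\le N/2$ and every $u\in(0,\infty]$,
$$\ln\frac1\varepsilon\le2\min\left\{\sqrt{\frac{8n}\kappa},\ \ln(6N)\right\}\left(\frac{t_{tot}}u+\frac{\mathbb P(D<u)\,E_{tot}}n\right). \tag{12}$$

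*Proof:* Given in Appendix E. ∎

For an energy level $\omega\in[\sqrt N,N]$, define
$$\sigma(\omega)=\sup_{1/\omega\le q\le1/2}\frac{Q(q)}{q\,\omega}+\frac{m\,\omega}N. \tag{13}$$
The first term measures how quickly early replies arrive when about $\omega$ jobs are started per step. The second is the time that $N$ users need to absorb those jobs.

*Theorem 4:* Let $\kappa\ge N$, $\varepsilon\le\min\{1/\kappa,e^{-40}\}$, and $R=\sqrt\kappa\ln(1/\varepsilon)$. The following hold for every delay law, with absolute constants.

1. For each $\omega\in[\sqrt N,N]$, Algorithm 1 can reach accuracy $\varepsilon$ with
$$E_{tot}=O(\omega R),\qquad t_{tot}=O\Big(\Big(\sigma(\omega)\log^4N+\frac{Z\omega}N\Big)R\Big). \tag{14}$$
It suffices to let $M$ be the largest power of two not exceeding $\max\{1,N/(2^{13}\omega)\}$, and to take
$$u_\ell=Q(q_\ell),\qquad q_\ell=\min\{1/2,\ J^32^\ell/\omega\}. \tag{15}$$

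2. For every algorithm that reaches accuracy $\varepsilon$, there is an $\omega\in[\sqrt N,N]$ with
$$E_{tot}\ge\frac{\omega R}{16},\qquad t_{tot}\ge\frac{\sigma(\omega)R}{192}. \tag{16}$$

*Proof:* Given in Appendix F. ∎

Suppose $Z=O(m\log^4N)$, as holds for every fixed law with an exponential tail. Then the term $Z\omega/N$ in (14) is absorbed. The curve
$$(t_{tot},E_{tot})=R\cdot(\sigma(\omega),\omega)$$
describes the achievable budgets up to a constant in energy and $O(\log^4N)$ in delay. In particular, additional local updates cannot improve the frontier by more than these factors, even if they are free.

Well-conditioned losses cost one more logarithm.

*Corollary 1:* Let $1\le\kappa<N$ and $\varepsilon\le(6N)^{-40}$. Then Theorem 4 holds with $\omega$ ranging over $[N/\sqrt\kappa,N]$ and with both bounds in (16) divided by $\ln(6N)$.

*Proof:* Given at the end of Appendix F. ∎

## V. Results for Specific Delay Laws

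The comparisons in this section are analytical. We keep the assumptions of Theorem 4.

*1) Shifted exponential delays.* Let $D=a+X$, where $a\ge0$ and $X$ is exponential with rate $\mu$. Then $Z=a+H_N/\mu$.

*Corollary 2:* Algorithm 1 reaches accuracy $\varepsilon$ with
$$E_{tot}=O(\sqrt N\,R),\qquad t_{tot}=O\Big(\Big(a+\frac{\log^4N}{\mu\sqrt N}\Big)R\Big).$$
Every algorithm needs $E_{tot}=\Omega(\sqrt N\,R)$ and $t_{tot}=\Omega\big((a+\frac1{\mu\sqrt N})R\big)$.

*Proof:* For $q\le1/2$ we have $Q(q)\le a+2q/\mu$. Take $\omega=\sqrt N$ in (15). Then $M=\Omega(\sqrt N)$ and $\sum_\ell2^{-\ell}u_\ell\le2a+2J^4/(\mu\sqrt N)$, so (11) gives the upper bounds. For every admissible $\omega$,
$$\sigma(\omega)\ge Q(1/\omega)+\frac m{\sqrt N}\ge a+\frac{\ln2}{\mu\sqrt N},$$
so (16) gives the lower bounds. ∎

**Table II. Orders of the budgets, divided by $R$, for shifted exponential delays**

| Method | Delay | Energy |
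|---|---|---|
| Accelerated gradient [21], waiting for all users | $a+(\log N)/\mu$ | $N$ |
| Katyusha [17], waiting for cohorts of $\sqrt N$ | $a+(\log N)/\mu$ | $\sqrt N$ |
| Algorithm 1 | $a+\log^4N/(\mu\sqrt N)$ | $\sqrt N$ |
| Lower bound | $a+1/(\mu\sqrt N)$ | $\sqrt N$ |

The harmonic factor in the cost of a round is therefore avoidable without replicating data. Randomness can even help. By (16), the constant duration $D=1/\mu$ requires delay $\Omega(R/\mu)$. Exponential durations with the same mean require only $O(R\log^4N/(\mu\sqrt N))$.

*2) Gamma and Weibull delays.* Fix a shape $\nu>1$ and unit scale. Then $Q(q)=\Theta(q^{1/\nu})$ on $(0,1/2]$ and $Z=O(\ln N)$. Constants below depend on $\nu$.

*Corollary 3:* For $\sqrt N\le\omega\le(N/\ln N)^{\nu/(\nu+1)}$, energy $O(\omega R)$ and delay $O(\omega^{-1/\nu}R)$ are achievable together. Any algorithm with energy $O(\omega R)$ has delay $\Omega(\omega^{-1/\nu}R)$.

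*Proof:* Use $u_\ell=Q(q_\ell)$ with $q_\ell=\min\{1/2,2^{\ell(1+\nu)/2}/\omega\}$. For $M\le\omega$,
$$A\le5M^{1/3}+\omega^{1/3}\sum_{\ell\ge0}2^{-\ell(\nu-1)/6}=O(\omega^{1/3}).$$
Hence Theorem 3 applies with some $M=\Theta(N/\omega)$ satisfying $M\le N/\omega$. Moreover,
$$\sum_\ell2^{-\ell}u_\ell=O\Big(\omega^{-1/\nu}\sum_{\ell\ge0}2^{-\ell(\nu-1)/(2\nu)}\Big)=O(\omega^{-1/\nu}),$$
and $Z/M=O(\omega^{-1/\nu})$ in the stated range. The converse follows from (16) and $\sigma(\omega)\ge Q(1/\omega)$. ∎

Here the two resources conflict. An energy-optimal algorithm has delay $\Omega(N^{-1/(2\nu)}R)$, whereas the minimum delay is $N^{-1/(\nu+1)}R$ up to logarithmic factors.

## VI. Conclusions

We have characterized the delay and energy of smooth, strongly convex FL under independent, identically distributed, light-tailed job durations. The frontier is given by (13), up to logarithmic factors. It is attained by a schedule fixed in advance, with at most two gradient evaluations per job.

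Several points remain open. The factor $\log^4N$ may be removable. For heavy-tailed laws the term $Z\omega/N$ can dominate, and our bounds then need not match. The algorithm uses exact local gradients and a known delay law common to all users. Finally, its constants are far too large for realistic $N$, so the results describe scaling rather than practical performance.

## Appendix A: Proof of Theorem 1

Fix a user and an epoch. Let $\mathcal H_r$ consist only of that user's response indicators before poll $r$, and let $s_r$ be its score at that moment. We prove by induction that
$$s_r=\mathbb P(\text{active before poll }r\mid\mathcal H_r),\qquad s_r\ge1-\sum_{r'<r}p_{r'}.$$
Both hold initially. The inequality gives $s_r\ge p_r$, so the starting probability is valid.

Given $\mathcal H_r$, the user is started with probability $s_r\cdot p_r/s_r=p_r$, and it responds with probability $p_r\varphi_r$. After a response it is certainly active, which matches the reset to $1$. It stays active without responding exactly when it is active and not started, which has probability $s_r-p_r$. Bayes' rule gives (2), and the new score is at least $s_r-p_r$. The induction is complete.

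The conditional response probability does not depend on $\mathcal H_r$, so the user's indicators are independent. Different users and epochs use independent coins and durations, which gives mutual independence.

The timed polls start $N\sum_rp_r\le N$ jobs in expectation, and the full poll starts $N$. The full poll lasts $Z$ in expectation. The closing wait is at most the longest duration $D'$ of a job started in a timed poll. By a union bound,
$$\mathbb P(D'>t)\le\min\{1,N\,\mathbb P(D>t)\}\le2\big(1-\mathbb P(D\le t)^N\big).$$
Integrating over $t$ gives $\mathbb ED'\le2Z$. ∎

## Appendix B: Proof of Lemma 1

The iterates are functions of the response indicators alone. The estimate $\Delta_\ell$ in use at step $k$ was drawn at step $k(\ell)$. The vectors $\mathbf r_\ell$, $\mathbf r_{\ell+1}$ and $\mathbf z_{k(\ell)}$ are determined by the indicators of the steps before $k(\ell)$.

Condition on those indicators. Then $\mathbf e_\ell$ has mean zero, which proves the first claim. Its conditional second moment is at most
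$$\frac1{b_\ell N}\sum_i\|\nabla f_i(\mathbf r_\ell)-\nabla f_i(\mathbf r_{\ell+1})\|^2. \tag{17}$$

A convex $\beta$-smooth function satisfies [21, Theorem 2.1.5]
$$\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|^2\le2\beta\big(f_i(\mathbf x)-f_i(\mathbf y)-\langle\nabla f_i(\mathbf y),\mathbf x-\mathbf y\rangle\big).$$
Add and subtract $\nabla f_i(\mathbf y_k)$ in (17), and use $\|\mathbf x+\mathbf x'\|^2\le2\|\mathbf x\|^2+2\|\mathbf x'\|^2$. On every sample path, (17) is at most $4\beta(B_\ell+B_{\ell+1})/b_\ell$. For $\ell=0$ the first difference vanishes, and we use $B_0\ge0$. Taking expectations proves the second claim. ∎

## Appendix C: Proof of Theorem 2

Let
$$\Phi_k=F(\mathbf w_k)-F(\mathbf w^*)+\frac\lambda2\|\mathbf z_k-\mathbf w^*\|^2.$$
Fix $k$ and write $\mathbf z=\mathbf z_{k+1}$. Define
$$S=\sum_{\ell=0}^J\rho_\ell\|\mathbf z-\mathbf z_{k(\ell)}\|^2,\qquad L(\mathbf x)=f(\mathbf y_k)+\langle\nabla f(\mathbf y_k),\mathbf x-\mathbf y_k\rangle+\frac\lambda2\|\mathbf x\|^2.$$

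We have $\mathbf w_{k+1}-\mathbf y_k=\theta(\mathbf z-\bar{\mathbf z}_k)$, $\|\mathbf z-\bar{\mathbf z}_k\|^2\le S$, and $\beta\theta^2=\lambda/4$. Smoothness therefore gives $F(\mathbf w_{k+1})\le L(\mathbf w_{k+1})+\lambda S/8$. Since $L$ is convex and $L(\mathbf w_{k(\ell)})=F(\mathbf w_{k(\ell)})-B_\ell$,
$$F(\mathbf w_{k+1})\le(1-\theta)\sum_\ell\rho_\ell\big(F(\mathbf w_{k(\ell)})-B_\ell\big)+\theta L(\mathbf z)+\frac\lambda8S. \tag{18}$$

By (6), $\mathbf z$ minimizes
$$G(\mathbf x)=\theta\Big(\langle\mathbf g_k,\mathbf x\rangle+\frac\lambda2\|\mathbf x\|^2\Big)+\frac{\lambda(1-\theta)}2\sum_\ell\rho_\ell\|\mathbf x-\mathbf z_{k(\ell)}\|^2.$$
The Hessian of $G$ is $\lambda I$, so $G(\mathbf z)=G(\mathbf w^*)-\frac\lambda2\|\mathbf z-\mathbf w^*\|^2$. Together with $L(\mathbf w^*)\le F(\mathbf w^*)$, this yields
$$\begin{aligned}
\theta L(\mathbf z)\le{}&\theta F(\mathbf w^*)-\theta\sum_{\ell<J}\langle\mathbf e_\ell,\mathbf z-\mathbf w^*\rangle-\frac\lambda2\|\mathbf z-\mathbf w^*\|^2\\
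&+\frac{\lambda(1-\theta)}2\Big(\sum_\ell\rho_\ell\|\mathbf z_{k(\ell)}-\mathbf w^*\|^2-S\Big).
\end{aligned}$$
Substitute this into (18) and use $\theta\le1/2$:
$$\Phi_{k+1}\le(1-\theta)\sum_\ell\rho_\ell\Phi_{k(\ell)}-\frac12\sum_\ell\rho_\ell B_\ell-\frac\lambda8S-\theta\sum_{\ell<J}\langle\mathbf e_\ell,\mathbf z-\mathbf w^*\rangle. \tag{19}$$

By Lemma 1, Young's inequality, $b_\ell=8/\rho_{\ell+1}^2$ and $\rho_{\ell+1}\le\rho_\ell$,
$$\begin{aligned}
-\theta\,\mathbb E\langle\mathbf e_\ell,\mathbf z-\mathbf w^*\rangle&=-\theta\,\mathbb E\langle\mathbf e_\ell,\mathbf z-\mathbf z_{k(\ell)}\rangle\\
&\le\frac{\lambda\rho_\ell}8\mathbb E\|\mathbf z-\mathbf z_{k(\ell)}\|^2+\frac{\mathbb E\|\mathbf e_\ell\|^2}{2\beta\rho_\ell}\\
&\le\frac{\lambda\rho_\ell}8\mathbb E\|\mathbf z-\mathbf z_{k(\ell)}\|^2+\frac14\mathbb E(\rho_\ell B_\ell+\rho_{\ell+1}B_{\ell+1}).
\end{aligned}$$
Summed over $\ell<J$, these terms are absorbed by the two negative terms in (19). Hence
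$$\mathbb E\Phi_{k+1}\le(1-\theta)\sum_\ell\rho_\ell\,\mathbb E\Phi_{k(\ell)}. \tag{20}$$

Let $\gamma=\min\{1/M,\theta/4\}$. We claim that $\mathbb E\Phi_k\le\Phi_0e^{-\gamma k}$. Note that $k+1-k(\ell)\le2^\ell$ and that $e^x\le1+2x$ on $[0,1]$. The claim follows from (20) by induction, because
$$(1-\theta)\sum_\ell\rho_\ell e^{\gamma2^\ell}\le(1-\theta)(1+4\gamma)\le1.$$

Finally, strong convexity gives $\Phi_K\ge\frac\lambda2\|\mathbf w_K-\mathbf w^*\|^2$. Smoothness gives $\Phi_0\le\frac\lambda2(\kappa+2)\le\frac\lambda2\cdot3\kappa$. These imply (8). ∎

## Appendix D: Proof of Theorem 3

The KKT conditions of (9) say that $2^\ell/(\varphi_\ell v_\ell^3)$ does not depend on $\ell$. This gives (10), with optimal value $32MA^3/N$. By hypothesis this value is at most $1$, so Theorem 1 applies.

The weights $\rho_{\ell+1}\propto(4^\ell\varphi_\ell)^{-1/3}$ decrease in $\ell$ and sum to at most $1/2$. Thus $\rho_0\ge1/2$ is the largest weight. Also $\sum_\ell2^\ell\rho_\ell=\rho_0+\sum_\ell v_\ell\le2$. Theorem 2 now gives accuracy $\varepsilon$, and $M\le\sqrt\kappa$ gives the bound on $K$. Applying Theorem 1 to each of the $K/M$ epochs gives (11).

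The restriction of Section II-A also holds. Indeed, $\|\nabla f(0)\|\le\beta+\lambda$ and $\|\Delta_\ell\|\le N\beta\|\mathbf r_\ell-\mathbf r_{\ell+1}\|/b_\ell$. By induction, the finitely many iterates are bounded independently of the dimension and the instance. ∎

## Appendix E: Proof of Lemma 2

**Step 1: The instance.** Let $g=\lfloor N/(2n)\rfloor\ge N/(4n)$. Form $n$ groups, each with $g$ *even* users and $g$ *odd* users. All other users have $f_i=0$. Put $\chi=g\beta/(2N)\ge\beta/(8n)$, and define $\vartheta>0$ by $2\cosh\vartheta-2=\lambda/\chi$. Then
$$\vartheta^2\le8n/\kappa,\qquad e^\vartheta\le2+8n/\kappa\le6N. \tag{21}$$

Fix an integer $h\ge1$ and numbers $\delta>0$ and $\alpha\in(0,1)$. The model space is a direct sum of $n$ copies of $\mathbb R^{d'}$, with $d'>h$. Independently in each copy $c$, draw a uniformly random orthonormal system $\mathbf v_{c,1},\dots,\mathbf v_{c,h}$.

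Let $\xi_{c,l}=\langle\mathbf v_{c,l},\mathbf w\rangle$ for $l\ge1$. Let $\xi_{c,0}=\xi>0$ be the constant with $n\xi^2\sum_{l=1}^he^{-2\vartheta l}=\alpha^2$. Define the *links*
$$\zeta_{c,l}=\xi_{c,l}-\xi_{c,l+1}\quad(0\le l<h),\qquad\zeta_{c,h}=\sqrt{1-e^{-\vartheta}}\ \xi_{c,h}.$$
A user in group $c$ has the loss
$$f_i(\mathbf w)=\frac\beta4\sum_{l\text{ of the user's parity}}(|\zeta_{c,l}|-\delta)_+^2.$$
Links of equal parity have orthogonal gradients of squared norm at most $2$. Hence $f_i$ is convex and $\beta$-smooth.

For $\delta=0$, we would have $F=\frac\lambda2\|\mathbf w\|^2+\frac\chi2\sum_{c,l}\zeta_{c,l}^2$. By the choice of $\vartheta$, its gradient vanishes at
$$\mathbf w^\circ=\sum_{c}\sum_{l=1}^h\xi e^{-\vartheta l}\mathbf v_{c,l},\qquad\|\mathbf w^\circ\|=\alpha.$$
A positive $\delta$ changes $\nabla F$ uniformly by $O(\delta)$, with a constant independent of $d'$. Strong convexity gives $\|\mathbf w^*-\mathbf w^\circ\|=O(\delta)$. So Assumption 1 holds for small $\delta$.

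**Step 2: Sequential jobs.** Let $P_c(t)$ be the largest length of a sequence of jobs of group $c$, all completed by time $t$, in which each job starts no earlier than its predecessor ends. Let $P_c$ be its value at the stopping time $T$.

Such a sequence contains at most $T/u$ jobs of duration at least $u$. The decision to start the $j$th job is independent of that job's duration. So the expected number of jobs shorter than $u$ is at most $\mathbb P(D<u)E_{tot}$. Therefore
$$\mathbb E\,\frac1n\sum_cP_c\le Y:=\frac{t_{tot}}u+\frac{\mathbb P(D<u)E_{tot}}n. \tag{22}$$

**Step 3: Each job in a sequence reveals at most one direction.** We show that, with probability $1-o(1)$ as $d'\to\infty$,
$$|\langle\mathbf v_{c,l},\hat{\mathbf w}\rangle|\le\delta/2\qquad\text{for all }c\text{ and all }l>P_c. \tag{23}$$

Consider a job of group $c$ started at time $t$. Its *index* is the number $p\in\{P_c(t),P_c(t)+1\}$ whose parity differs from the user's. The user therefore does not hold link $p$. In a *modified run*, answer the job's queries using only the user's links $l<p$. These answers involve only the vectors $\mathbf v_{c,l}$ with $l\le p$. When the job ends, $P_c(\cdot)$ is at least $p$.

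Fix $c$ and $p<h$. Condition on the algorithm's randomness, the sequence of durations, the vectors of the other groups, and $\mathbf v_{c,1},\dots,\mathbf v_{c,p}$. In the modified run, this determines everything the BS sees while $P_c(t)\le p$. It therefore determines all queries in jobs of group $c$ with index $p$, and also the output if $P_c\le p$. These are at most $C_0+1$ points, each of norm at most $C_0$.

Each $\mathbf v_{c,l}$ with $l>p$ is conditionally uniform on the unit sphere of a space of dimension $d'-p$. For each of these points $\mathbf x$, Chebyshev's inequality gives
$$\mathbb P\big(|\langle\mathbf v_{c,l},\mathbf x\rangle|>\delta/2\big)\le\frac{4C_0^2}{\delta^2(d'-h)}.$$
A union bound over $c,p,l$ and $\mathbf x$ shows that all these inner products are at most $\delta/2$ in absolute value, with probability $1-o(1)$.

On that event, every omitted link satisfies $|\zeta_{c,l}|\le\delta$ at every query. It contributes neither value nor gradient. By induction over the jobs, the true and modified runs coincide, which proves (23).

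**Step 4: The error.** On the event (23),
$$\|\hat{\mathbf w}-\mathbf w^*\|^2\ge\sum_c\sum_{P_c<l\le h}\xi^2e^{-2\vartheta l}-O(\delta)\ge\frac{\alpha^2}n\sum_c\big(e^{-2\vartheta P_c}-e^{-2\vartheta h}\big)-O(\delta).$$
Average over the instance and the run. Jensen's inequality and (22) give
$$\varepsilon\ge\alpha^2\big(e^{-2\vartheta Y}-e^{-2\vartheta h}\big)-O(\delta)-o(1).$$
Let $d'\to\infty$, $\delta\to0$, $h\to\infty$ and $\alpha\to1$, in this order. Then $\ln(1/\varepsilon)\le2\vartheta Y$, and (21) gives (12). ∎

## Appendix F: Proofs of Theorem 4 and Corollary 1

**Part 1.** The choice of $M$ gives
$$\frac N{2^{14}\omega}\le M\le\frac N\omega\le\min\{\omega,\sqrt\kappa\}.$$
If $J=0$, then $A=0$ and Theorem 3 applies. If $J\ge1$, then $\varphi_\ell\ge q_\ell$ gives
$$A\le\sum_{\ell<J}\Big(2^{(\ell+1)/3}+\frac{\omega^{1/3}}J\Big)\le5M^{1/3}+\omega^{1/3}\le6\omega^{1/3}.$$
Hence $32MA^3\le6912M\omega\le N$, and Theorem 3 applies again.

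Since $q_\ell\in[1/\omega,1/2]$, (13) gives $u_\ell\le q_\ell\,\omega\,\sigma(\omega)\le J^32^\ell\sigma(\omega)$. So $\sum_\ell2^{-\ell}u_\ell\le J^4\sigma(\omega)$. Now (14) follows from (11), because $J\le\log_2N$ and $\ln(3\kappa/\varepsilon)\le3\ln(1/\varepsilon)$.

**Part 2.** Apply (12) with $n=\lfloor N/2\rfloor\ge N/3$ and $u=\infty$. This gives
$$E_{tot}\ge R\sqrt N/10\ge4N. \tag{24}$$
Put $\omega'=16E_{tot}/R\ge\sqrt N$ and $\omega=\min\{\omega',N\}$. The energy bound in (16) then holds.

A user starts at most $T/m+1$ jobs of duration at least $m$, and $\mathbb P(D\ge m)\ge1/2$. So on every instance the expected number of jobs is at most $2N(t_{tot}/m+1)$. We may assume that $E_{tot}$ is the least valid energy budget, since lowering it only strengthens the claim. Then $E_{tot}\le2N(t_{tot}/m+1)$, and (24) gives
$$t_{tot}\ge\frac{mE_{tot}}{4N}=\frac{R}{64}\cdot\frac{m\omega'}N. \tag{25}$$

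*Case 1: $\omega'>N$.* Here $\sigma(\omega)=\sigma(N)\le2m\le128\,t_{tot}/R$.

*Case 2: $\omega'\le N$.* Fix $q\in[1/\omega,1/2]$ and put $x=q\omega\ge1$. If $x^2>N/4$, then (25) gives
$$\frac{Q(q)}x\le\frac{2m}{\sqrt N}\le\frac{2m\omega}N\le\frac{128\,t_{tot}}R.$$
Otherwise, apply (12) with $n=\lceil x^2\rceil\le2x^2\le N/2$ and $u=Q(q)$. Since $\mathbb P(D<Q(q))\le q$,
$$R\le\frac{8x\,t_{tot}}{Q(q)}+\frac{\sqrt{32}\,qE_{tot}}x=\frac{8x\,t_{tot}}{Q(q)}+\frac{\sqrt{32}}{16}R.$$
Thus $Q(q)/x\le16\,t_{tot}/R$. The supremum in (13) is therefore at most $128\,t_{tot}/R$. By (25), the second term of (13) is at most $64\,t_{tot}/R$. This proves (16). ∎

**Corollary 1.** Part 1 used $\kappa\ge N$ only to obtain $N/\omega\le\sqrt\kappa$, which now holds by assumption. Part 2 used it only to obtain $E_{tot}\ge4N$. The second term of the minimum in (12) now gives
$$E_{tot}\ge\frac{N\ln(1/\varepsilon)}{6\ln(6N)}\ge4N.$$
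So (16) holds with some $\omega\ge N/(\sqrt\kappa\ln(6N))$. Let $\hat\omega=\max\{\omega,N/\sqrt\kappa\}\le\omega\ln(6N)$.

The supremum in (13) does not increase from $\omega$ to $\hat\omega$, because $Q(q)/(q\hat\omega)\le Q(1/\omega)$ for $q\in[1/\hat\omega,1/\omega]$. Hence $\sigma(\hat\omega)\le\sigma(\omega)\ln(6N)$, and $\hat\omega$ has the required properties. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] Z. Yan, D. Li, Z. Zhang, and J. He, "Revisiting communication-efficient federated learning with balanced global and local updates," arXiv:2205.01470, 2022.

[3] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, 2019.

[4] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, 2018.

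[5] R. Tandon, Q. Lei, A. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[6] S. Dutta, G. Joshi, S. Ghosh, P. Dube, and P. Nagpurkar, "Slow and stale gradients can win the race," *AISTATS*, 2018.

[7] A. Maranjyan, O. Shaikh Omar, and P. Richtárik, "MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times," *UAI*, 2025.

[8] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," *ICML*, 2025.

[9] G. Begunov and A. Tyurin, "Do we need asynchronous SGD? On the near-optimality of synchronous methods," arXiv:2602.03802, 2026.

[10] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[11] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," *ICLR*, 2025.

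[12] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[13] K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, "A delay-tolerant proximal-gradient algorithm for distributed learning," *ICML*, 2018.

[14] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[15] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[17] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[18] G. Lan, Z. Li, and Y. Zhou, "A unified variance-reduced accelerated gradient method for convex optimization," *NeurIPS*, 2019.

[19] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

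[20] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[22] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.
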